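\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{props}[thm]{Proposition}
\newtheorem{observation}[thm]{Observation}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Psym}{P^{\mathrm{sym}}}
\newcommand{\Pstr}{P^{\mathrm{str}}}

\begin{document}

\title{The exact limit on the power saved by cluster-heads and relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of radio transmitters can be connected on its own or with the help of relays, the simplest case being one cluster-head at the min-power centre. Each node pays its range raised to the path loss exponent $\alpha$. We ask how much of the total power the relays can save. For $\alpha\geq2$, in Euclidean space of any dimension, we show that $k\geq1$ freely placed relays reduce the optimal power by a factor of at most $2(k+1)^\alpha/(k+2)$, with equality precisely when there are two transmitters. In particular, a quadratic min-power centre never saves more than five eighths of the power. The bound holds for both strong and symmetric connectivity, and for $k\geq2$ a minimum spanning tree of the transmitters already satisfies it. The proof replaces the relays by a random spanning tree when cost is quadratic, and reaches larger exponents by interpolation. We also determine the best constant over all metric spaces, for every $k\geq1$ and $\alpha\geq1$.

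\medskip
\noindent\textbf{Keywords}: range assignment, relay placement, min-power centre, Steiner ratio, random spanning trees
\end{abstract}

\section{Introduction}
A node of a wireless network that transmits over a distance $r$ uses power proportional to $r^\alpha$, where the \textit{path loss exponent} $\alpha$ equals $2$ in free space and is usually larger elsewhere. The \textit{range assignment problem} asks for ranges that connect a given set of transmitters with least total power. Connectivity may be \textit{strong}, in which case one-way links are allowed \cite{kir}, or \textit{symmetric}, in which case only two-way links count \cite{alt}. In both versions the ranges obtained from a minimum spanning tree use at most twice the optimal power.

Several short hops are cheaper than one long hop, so power can be saved by installing additional nodes. Brazil, Ras and Thomas \cite{brt} consider the \textit{geometric range assignment problem}, in which a bounded number of relays may be put anywhere, and study its basic case: a single cluster-head $s$ communicating directly with each member of a set $X$ of transmitters. This star has power
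$$P_\alpha(s,X)=\sum_{x\in X}\|s-x\|^\alpha+\max_{x\in X}\|s-x\|^\alpha,$$
and the minimiser $s^*$ is the \textit{min-power centre} of $X$. They characterise $s^*$ in the plane for $\alpha=2$, and bound the loss incurred by using the centroid in its place.

This paper asks what is lost by using no cluster-head at all. More generally, how much power can $k$ relays save? The network without relays is allowed to reorganise itself completely, so the comparison is between two optimal networks whose topologies may be unrelated.

Formally, let $P_k(X)$ be the optimal power when at most $k$ relays are available. We seek the supremum of $P_0(X)/P_k(X)$. For two transmitters with $k$ equally spaced relays between them, the power falls by the factor
$$c_k=\frac{2(k+1)^\alpha}{k+2}.$$
A relay can serve many transmitters while paying only for the farthest, so one might expect larger sets to gain more. We prove that when $\alpha\geq2$ every larger set gains strictly less, for all $k\geq1$, in every dimension and for both kinds of connectivity. In free space the largest factors for one, two and three relays are therefore $8/3$, $9/2$ and $32/5$.

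This supremum is an analogue of the Steiner ratio, and we have not found it considered before. The customary argument of walking around a tree and skipping the relays gives the upper bound $4(k+1)^{\alpha-1}$, which has the right order but is more than twice the true value. Bernardini et al.\ \cite{ber} solve the quadratic problem for three transmitters and one relay, and give heuristics for larger instances. Grandoni \cite{gra} approximates min-power Steiner trees when the relays come from a given finite set and their number is unrestricted. The closest ratio results concern \textit{power-$p$ Steiner trees}, where cost is charged to edges rather than nodes, and where the Steiner points are limited by a degree condition \cite{gan} or in number \cite{bur}. In the latter setting Burt, Ras and Costa \cite{bur} bound the performance of a minimum spanning tree subdivided by $k$ extra points. Our methods have consequences for that model too, which we note as they arise.

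Section \ref{secDef} gives definitions and treats a single star. Section \ref{secQuad} shows how to remove several relays when $\alpha=2$. Section \ref{secMain} extends this to $\alpha\geq2$, proves the main theorem, and examines how well a minimum spanning tree competes with networks that have relays. Section \ref{secGen} shows by a different method that, for all $\alpha\geq1$, the best constant over all metric spaces is $\max\{2^\alpha,c_k\}$.

\section{Definitions and preliminary bounds}\label{secDef}
Throughout, $X$ is a set of $n\geq2$ distinct points, called \textit{transmitters}. Until Section \ref{secGen} all points lie in $\mathbb{R}^d$ with the Euclidean norm $\|\cdot\|$. Let $S$ be a finite set of \textit{relays}, disjoint from $X$. A \textit{range assignment} is a function $r:X\cup S\to[0,\infty)$, and its \textit{power} is $\sum_v r(v)^\alpha$. It creates an arc from $u$ to $v$ whenever $\|u-v\|\leq r(u)$. The assignment is \textit{strong} if these arcs form a strongly connected digraph on $X\cup S$. It is \textit{symmetric} if the pairs joined in both directions form a connected graph on $X\cup S$.

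\medskip
\noindent\textbf{Definition:} $\Pstr_k(X)$ and $\Psym_k(X)$ denote the infimum of the power over all sets $S$ with $|S|\leq k$ and all strong, respectively symmetric, assignments. A \textit{$k$-relay tree} for $X$ is a tree with vertex set $X\cup S$, where $|S|\leq k$.
\medskip

Write $|e|$ for the length of an edge $e$. For a tree $T$ put
$$P(T)=\sum_{v}\max_{e\ni v}|e|^\alpha,\qquad W(T)=\sum_{e}|e|^\alpha,\qquad Q(T)=W(T)+\max_e|e|^\alpha.$$
Then $\Psym_k(X)$ is the infimum of $P(T)$ over all $k$-relay trees. Also $P(T)\leq2W(T)$, and $P$ is subadditive under unions of edge sets. For the star with centre $s$ and leaf set $X$, both $P$ and $Q$ equal $P_\alpha(s,X)$.

We call numbers $\lambda_e\geq0$ with $\sum_e\lambda_e\leq1$ \textit{multipliers} for $T$. As in the dual of the min-power centre problem \cite{brt}, any multipliers satisfy
\begin{equation}\label{eqMult}
\sum_{e\in T}(1+\lambda_e)|e|^\alpha\leq Q(T).
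\end{equation}

We denote by $T_X$ any minimum spanning tree of $X$. Recall that, for every $i$, its $i$-th shortest edge is no longer than the $i$-th shortest edge of any other spanning tree of $X$. It therefore minimises both $W$ and $Q$, whatever the value of $\alpha$.

The first lemma is known. The argument is from \cite{kir}, and the extra term for the longest edge appears in \cite{amb}; see also \cite[Section 3.4]{car}.

\begin{lem}\label{lemQ}
$\inf_T Q(T)\leq\Pstr_k(X)\leq\Psym_k(X)$, where $T$ ranges over the $k$-relay trees for $X$.
\end{lem}
\begin{pf}
Every symmetric assignment is strong. Given a strong assignment $r$, let $v_0$ be a node of largest range, and take a spanning tree $T$ of arcs directed towards $v_0$. Each edge is no longer than the range of its tail, and the tails are distinct nodes other than $v_0$. The longest edge has length at most $r(v_0)$. Hence $Q(T)\leq\sum_v r(v)^\alpha$.
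\end{pf}

Two transmitters at distance $\ell$ need power $2\ell^\alpha$ on their own. With $k$ equally spaced relays between them, all $k+2$ nodes can use the range $\ell/(k+1)$.

\begin{observation}\label{obsTwo}
If $n=2$ then $\Pstr_0(X)=\Psym_0(X)\geq c_k\Psym_k(X)$.
\end{observation}

To remove the centre of a star we will hand its role to a random leaf. This requires a moment inequality of a classical kind (compare \cite{wil}), for which we include a short proof.

\begin{lem}\label{lemMoment}
If $\alpha\geq2$ and $y_1,\dots,y_n\in\mathbb{R}^d$ then
$$\frac1n\sum_{i=1}^n\sum_{j=1}^n\|y_i-y_j\|^\alpha\leq2^{\alpha-1}\sum_{i=1}^n\|y_i\|^\alpha.$$
\end{lem}
\begin{pf}
Let $w_i=\|y_i\|^{\alpha/2-1}y_i$, with $w_i=0$ if $y_i=0$. We claim that $\|y_i-y_j\|^\alpha\leq2^{\alpha-2}\|w_i-w_j\|^2$. If $y_i,y_j$ have norms $a,b$ and inner product $abt$, the claim reads
$$(a^2+b^2-2abt)^{\alpha/2}\leq2^{\alpha-2}\left(a^\alpha+b^\alpha-2(ab)^{\alpha/2}t\right).$$
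The left side is convex in $t\in[-1,1]$ and the right side is affine, so it suffices to check $t=\pm1$. These cases follow from $|a-b|^{\alpha/2}\leq|a^{\alpha/2}-b^{\alpha/2}|$ and $(a+b)^{\alpha/2}\leq2^{\alpha/2-1}(a^{\alpha/2}+b^{\alpha/2})$. Finally,
$$\frac1n\sum_{i,j}\|w_i-w_j\|^2=2\sum_i\|w_i\|^2-\frac2n\Big\|\sum_iw_i\Big\|^2\leq2\sum_i\|y_i\|^\alpha,$$
which completes the proof.
\end{pf}

\begin{props}\label{propStar}
Let $\alpha\geq2$. For every point $s$, and in particular for the min-power centre, there is a star $G'$ with vertex set $X$ such that
$$P(G')\leq2^{\alpha-1}\,\frac{n+2}{n+1}\,P_\alpha(s,X).$$
\end{props}
\begin{pf}
Let $F=\sum_{x}\|x-s\|^\alpha$ and $L=\max_x\|x-s\|^\alpha$. Choose the centre $u$ of $G'$ uniformly from $X$. By Lemma \ref{lemMoment}, the expected total power of the leaves is at most $2^{\alpha-1}F$. By the triangle inequality and convexity, the power of $u$ is at most $2^{\alpha-1}(\|u-s\|^\alpha+L)$. Thus $\mathbb{E}P(G')\leq2^{\alpha-1}(F+L+F/n)$. Since $F\leq nL$, we have $F/n\leq(F+L)/(n+1)$.
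\end{pf}

The factor in Proposition \ref{propStar} equals $c_1$ when $n=2$, and is at most $\frac{15}{16}c_1$ when $n\geq3$.

\section{Removing relays when $\alpha=2$}\label{secQuad}
Fix a $k$-relay tree $T$. The constructions in this section depend only on the topology of $T$, and not on the positions of its nodes. This is what will later allow us to change the exponent.

\medskip
\noindent\textbf{Definition:} Two transmitters are \textit{linked} if the path between them in $T$ has no transmitter in its interior. Let $h(T)$ be the largest number of edges on such a path, so that $h(T)\leq k+1$. A \textit{replacement} for $T$ is a random spanning tree $\mathcal{T}$ of $X$ in which every edge joins a linked pair.
\medskip

For a function $z:X\cup S\to\mathbb{R}$ and a pair $e=uv$, write $z_e=|z(u)-z(v)|$. One may think of $z$ as a single coordinate of the nodes.

We use Kirchhoff's formula \cite[Section 4.2]{lyo} in the following form. Let a finite connected graph have conductances $a_e>0$, and define the \textit{effective resistance} $R_{uv}$ by
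$$1/R_{uv}=\min\Big\{\sum_ea_ez_e^2\ :\ z(u)-z(v)=1\Big\}.$$
If a spanning tree is chosen with probability proportional to the product of its conductances, then it contains the edge $uv$ with probability $a_{uv}R_{uv}$. Combining this formula with vertex elimination is a familiar device in algorithms for graph Laplacians \cite{cha,dur}. Here we use it to bound the cost of a spanning tree.

\begin{lem}\label{lemElec}
There is a replacement $\mathcal{T}$ such that, for every $z$,
$$\mathbb{E}\sum_{e\in\mathcal{T}}z_e^2\leq h(T)\sum_{e\in T}z_e^2.$$
\end{lem}
\begin{pf}
Give each edge of $T$ conductance $1$, and eliminate the relays one at a time. If a relay $s$ currently has neighbours $v_i$ with conductances $a_i$, delete $s$ and add $a_ia_j/\sum_la_l$ to the conductance of each pair $v_iv_j$. The graph stays connected. By induction, adjacent vertices are joined in $T$ by a walk whose interior vertices have all been eliminated. We therefore end with a connected graph $H$ on $X$ whose edges join linked pairs.

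The identity
$$\min_{t\in\mathbb{R}}\sum_ia_i(z(v_i)-t)^2=\sum_{i<j}\frac{a_ia_j}{\sum_la_l}\,(z(v_i)-z(v_j))^2$$
shows that $\sum_{e\in H}a_ez_e^2$ is the minimum of $\sum_{e\in T}z_e^2$ over the values of $z$ on $S$. In particular, the effective resistance between two transmitters is the same in $H$ as in $T$, where it is the number of edges on the path between them. Thus $R_{uv}\leq h(T)$ for every edge $uv$ of $H$.

Let $\mathcal{T}$ be the random spanning tree of $H$ in Kirchhoff's formula. Then
$$\mathbb{E}\sum_{e\in\mathcal{T}}z_e^2\leq h(T)\sum_{e\in H}a_ez_e^2\leq h(T)\sum_{e\in T}z_e^2,$$
as required.
\end{pf}

The constant we need is
$$K=\frac{(k+1)^2}{k+2}=k+\frac1{k+2}.$$
Lemma \ref{lemElec} falls short of it only when $h(T)=k+1$. In that case the relays form a path, and we can make up the difference with multipliers.

\begin{props}\label{propQuad}
Let $k\geq2$. There are a replacement $\mathcal{T}$ and multipliers $\lambda_e$ such that, for every $z$,
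\begin{equation}\label{eqQuad}
\mathbb{E}\sum_{e\in\mathcal{T}}z_e^2\leq K\sum_{e\in T}(1+\lambda_e)z_e^2.
\end{equation}
\end{props}
\begin{pf}
If $h(T)\leq k$, use Lemma \ref{lemElec} with all $\lambda_e=0$. Otherwise there are exactly $k$ relays, they form a path $s_1\dots s_k$, and each of $s_1,s_k$ is adjacent to a transmitter. Let $1=t_1<\dots<t_m=k$ be the indices of the relays adjacent to transmitters. Let $X_i$ be the set of transmitters adjacent to $s_{t_i}$, let $E_i$ be the set of edges joining them to $s_{t_i}$, and let $n_i=|X_i|$. The sets $X_i$ are disjoint because $T$ is a tree.

Choose $y_i\in X_i$ uniformly and independently. Join $y_i$ to the other points of $X_i$ and, if $i<m$, to $y_{i+1}$. Keep every edge of $T$ that joins two transmitters. The result is a replacement $\mathcal{T}$. The kept edges contribute no more to the left of (\ref{eqQuad}) than to the right, so we ignore them.

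Let $\bar z_i$ and $\sigma_i^2$ be the mean and variance of $z(y_i)$, and put
$$\mu_i=\bar z_i-z(s_{t_i}),\qquad g_t=z(s_{t+1})-z(s_t),$$
$$\Delta_i=\bar z_{i+1}-\bar z_i=\mu_{i+1}-\mu_i+\sum_{t_i\leq t<t_{i+1}}g_t.$$
Then $\sum_{e\in E_i}z_e^2=n_i(\sigma_i^2+\mu_i^2)$. The star on $X_i$ has expected contribution $2n_i\sigma_i^2$, and the edge $y_iy_{i+1}$ has expected contribution $\sigma_i^2+\sigma_{i+1}^2+\Delta_i^2$. So the left side of (\ref{eqQuad}) is
\begin{equation}\label{eqLeft}
\sum_{i=1}^m(2n_i+\nu_i)\sigma_i^2+\sum_{i=1}^{m-1}\Delta_i^2,
\end{equation}
where $\nu_1=\nu_m=1$ and all other $\nu_i$ equal $2$.

\smallskip
\textit{Case $m=2$.} Put $\lambda_e=\frac1{k+1}$ on the $k-1$ edges between relays, and $\lambda_e=\frac1{(k+1)n_i}$ on the edges of $E_i$. These numbers sum to $1$, and the right side of (\ref{eqQuad}) becomes
$$(k+1)\sum_tg_t^2+\sum_{i=1}^2K\Big(n_i+\frac1{k+1}\Big)(\sigma_i^2+\mu_i^2).$$
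Here the coefficient of $\mu_i^2$ is at least $k+1$, and the Cauchy--Schwarz inequality gives $\Delta_1^2\leq(k+1)(\mu_1^2+\mu_2^2+\sum_tg_t^2)$. Since $k\geq2$, the coefficient of $\sigma_i^2$ is
$$Kn_i+\frac{k+1}{k+2}\geq\frac94n_i+\frac34\geq2n_i+1.$$
Comparison with (\ref{eqLeft}) proves (\ref{eqQuad}).

\smallskip
\textit{Case $m\geq3$.} Now $k\geq3$. Put $\lambda_e=1/n_2$ on $E_2$ and $\lambda_e=0$ elsewhere. If $n_i=1$ then $\sigma_i=0$, and otherwise $2n_i+2\leq kn_i$. Hence the first sum in (\ref{eqLeft}) is at most $k\sum_in_i\sigma_i^2$.

For the second sum, let $b_1=b_2=b_m=1$ and let all other $b_i$ equal $2$. Checking $m=3$, $m=4$ and $m\geq5$ in turn shows that $b_i+b_{i+1}\leq m-1$. Also $t_{i+1}-t_i\leq k+1-m$, because these $m-1$ positive integers sum to $k-1$. Therefore $b_i+b_{i+1}+t_{i+1}-t_i\leq k$, and Cauchy--Schwarz gives
$$\Delta_i^2\leq k\Big(\frac{\mu_i^2}{b_i}+\frac{\mu_{i+1}^2}{b_{i+1}}+\sum_{t_i\leq t<t_{i+1}}g_t^2\Big).$$
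Summing, we obtain $\sum_i\Delta_i^2\leq k(\mu_2^2+\sum_i\mu_i^2+\sum_tg_t^2)$. Since $\mu_2^2\leq\sum_e\lambda_ez_e^2$, expression (\ref{eqLeft}) is at most $k\sum_{e\in T}(1+\lambda_e)z_e^2$. As $k<K$, this proves (\ref{eqQuad}).
\end{pf}

\section{The largest saving and the role of the minimum spanning tree}\label{secMain}
We pass to larger exponents by interpolation, a method applied to inequalities between distances by Williams and Wells \cite{wil}. We need the following case of the Riesz--Thorin theorem \cite[Theorem 1.1.1]{bl}. Suppose that a linear map between spaces of complex functions on two finite weighted sets has norm at most $N_2$ from $\ell_2$ to $\ell_2$, and at most $N_\infty$ from $\ell_\infty$ to $\ell_\infty$. Then for $\alpha\geq2$ it has norm at most $N_2^{2/\alpha}N_\infty^{1-2/\alpha}$ from $\ell_\alpha$ to $\ell_\alpha$.

\begin{lem}\label{lemInterp}
Let $\mathcal{T}$ be a replacement for $T$, and let $B$ and $w_e$ $(e\in T)$ be positive numbers such that $\mathbb{E}\sum_{e\in\mathcal{T}}z_e^2\leq B\sum_{e\in T}w_ez_e^2$ for every real $z$. Then, for $\alpha\geq2$,
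$$\mathbb{E}\,W(\mathcal{T})\leq B\,h(T)^{\alpha-2}\sum_{e\in T}w_e|e|^\alpha.$$
\end{lem}
\begin{pf}
Give the edges of $T$ the weights $w_e$. Give each pair that occurs in $\mathcal{T}$ with positive probability that probability as its weight. Orient all edges and pairs arbitrarily.

Since $T$ is a tree, any complex function on its edges is the family of differences of a function $z:X\cup S\to\mathbb{C}$, unique up to an additive constant. Let $A$ be the linear map taking these differences to the differences of $z$ across the pairs. The hypothesis, applied to real and imaginary parts, shows that $A$ has $\ell_2$ norm at most $\sqrt B$. Its $\ell_\infty$ norm is at most $h(T)$, because the pairs are linked. Hence
$$\mathbb{E}\sum_{e\in\mathcal{T}}z_e^\alpha\leq B\,h(T)^{\alpha-2}\sum_{e\in T}w_ez_e^\alpha$$
for every $z$. Apply this to $z(v)=\langle v,\omega\rangle$ and average over unit vectors $\omega\in\mathbb{R}^d$. The average of $z_e^\alpha$ is $|e|^\alpha$ times a positive constant depending only on $d$ and $\alpha$, and this constant cancels.
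\end{pf}

\begin{thm}\label{thmMST}
Let $\alpha\geq2$ and let $T$ be a $k$-relay tree for $X$ in $\mathbb{R}^d$. Then
\begin{enumerate}
\item[(i)] $W(T_X)\leq h(T)^{\alpha-1}\,W(T)$;
\item[(ii)] $W(T_X)\leq\dfrac{(k+1)^\alpha}{k+2}\,Q(T)$, provided that $k\geq2$.
\end{enumerate}
\end{thm}
\begin{pf}
Every replacement satisfies $W(T_X)\leq\mathbb{E}\,W(\mathcal{T})$. Part (i) follows from Lemmas \ref{lemElec} and \ref{lemInterp}. For (ii), apply Lemma \ref{lemInterp} to Proposition \ref{propQuad} with $B=K$ and $w_e=1+\lambda_e$, and then use $h(T)\leq k+1$ and (\ref{eqMult}).
\end{pf}

Part (i) answers our question in the model of \cite{bur}, where cost is charged to edges. For $\alpha\geq2$, adding $k$ Steiner points reduces $W$ by a factor of at most $(k+1)^{\alpha-1}$, and two transmitters attain this factor. The restriction on $\alpha$ in (i) is necessary: adding the centre of an equilateral triangle gives the factor $2\cdot3^{\alpha/2-1}$, which exceeds $2^{\alpha-1}$ whenever $\alpha<2$.

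We can now prove the main theorem.

\begin{thm}\label{thmMain}
Let $\alpha\geq2$ and $k\geq1$, and let $X$ be a set of $n\geq2$ points in $\mathbb{R}^d$. Then
\begin{equation}\label{eqMain}
\Psym_0(X)\leq\frac{2(k+1)^\alpha}{k+2}\,\Pstr_k(X).
\end{equation}
Each of the ratios $\Psym_0(X)/\Psym_k(X)$ and $\Pstr_0(X)/\Pstr_k(X)$ is at most $c_k$, with equality if and only if $n=2$. If $k\geq2$ then (\ref{eqMain}) holds with $P(T_X)$ on the left.
\end{thm}
\begin{pf}
By Lemma \ref{lemQ} and Observation \ref{obsTwo}, the statement about the ratios follows once we prove (\ref{eqMain}) and show that it is strict for $n\geq3$.

Let $k\geq2$. Theorem \ref{thmMST}(ii) and Lemma \ref{lemQ} give
$$\Psym_0(X)\leq P(T_X)\leq2W(T_X)\leq c_k\Pstr_k(X).$$
If $n\geq3$ then some vertex of $T_X$ meets two edges, so the middle inequality is strict.

Let $k=1$ and let $T$ be a $1$-relay tree. Deleting a relay that is a leaf does not increase $Q$, so assume that the relay is absent or has degree $m\geq2$. If it is absent then $\Psym_0(X)\leq2Q(T)\leq\frac34c_1Q(T)$, since $c_1\geq8/3$. Otherwise let $G$ be the star at the relay, and let $D$ be the sum of $|e|^\alpha$ over the remaining edges, so that $Q(G)+D\leq Q(T)$. Replacing $G$ by the star on its leaves given by Proposition \ref{propStar}, we get
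$$\Psym_0(X)\leq2^{\alpha-1}\frac{m+2}{m+1}\,Q(G)+2D\leq c_1Q(T).$$
With Lemma \ref{lemQ}, this proves (\ref{eqMain}).

If $m\geq3$, the last bound improves to $\frac{15}{16}c_1Q(T)$. If $m=2$ and $n\geq3$ then $D\geq\delta^\alpha$, where $\delta$ is the least distance in $X$, and the bound improves to $c_1Q(T)-\frac23\delta^\alpha$. So for $n\geq3$ the inequality remains strict after taking the infimum over $T$.
\end{pf}

For $k\geq2$, then, the minimum spanning tree has performance ratio exactly $c_k$ against the best network with $k$ relays. No other network without relays has a better worst case, even though $T_X$ is built without knowledge of $k$ or $\alpha$. This fails for a single relay, as the next result shows in the planar quadratic setting of \cite{brt}, where $c_1=8/3$.

\begin{props}\label{propThree}
Let $\alpha=2$. Over all $X\subset\mathbb{R}^2$, both $P(T_X)/\Pstr_1(X)$ and $P(T_X)/\Psym_1(X)$ have supremum $3$.
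\end{props}
\begin{pf}
Place four transmitters on the unit circle, at angles $\pm\varepsilon$ and $\pm2\pi/3$. For small $\varepsilon>0$ the two long edges of $T_X$ are disjoint, so $P(T_X)\to12$ as $\varepsilon\to0$. Now join a relay at the centre to all transmitters except the one at angle $-\varepsilon$, and join that one to its close neighbour. The power of this tree tends to $4$, which gives the lower bound.

For the upper bound it suffices, by Lemma \ref{lemQ}, to show that $W(T_X)\leq\frac32Q(T)$ for every $1$-relay tree $T$. We may assume that $T$ has a relay $s$ and is a minimum spanning tree of $X\cup\{s\}$. Then any two edges at $s$ make an angle of at least $\pi/3$, so $s$ has $m\leq6$ neighbours. Let $F$ and $L$ be the sum and the maximum of their squared distances from $s$, and let $W_0$ be the least value of $W$ on a spanning tree of these neighbours. It is enough to prove $W_0\leq\frac32(F+L)$. Lemma \ref{lemMoment} gives $W_0\leq2F$. We show that also $W_0\leq6L$, and then $W_0\leq\frac34(2F)+\frac14(6L)$ as required.

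If $m\leq3$ then $2F\leq6L$. Let $m\geq4$, and let $\theta_1\leq\dots\leq\theta_m$ be the angles between consecutive edges at $s$, sorted by size. They lie in $[\pi/3,\pi]$ and sum to $2\pi$. For such an angle $\theta$, the convex function $a^2+b^2-2ab\cos\theta$ has maximum $2-2\cos\theta$ on $[0,1]^2$. Joining consecutive neighbours, except across the largest angle, therefore gives
$$W_0\leq L\sum_{i<m}(2-2\cos\theta_i).$$
We use the bounds $\cos\theta\geq\frac3\pi(\frac\pi2-\theta)$ on $[\frac\pi3,\frac\pi2]$ and $\cos\theta\geq\frac\pi2-\theta$ on $[\frac\pi2,\pi]$.

If $m=6$, the sum is $5$. If $m=5$ then $\theta_4\leq\pi/2$ and $\theta_1+\dots+\theta_4\leq8\pi/5$, so the four cosines total at least $6/5$ and the sum is less than $6$.

If $m=4$, we need $\cos\theta_1+\cos\theta_2+\cos\theta_3\geq0$. This is clear when $\theta_2\leq\pi/2$, because $\theta_1+\theta_3\leq\pi$. Otherwise $\gamma=\pi/2-\theta_1$ is positive and $\theta_2+\theta_3-\pi\leq2\gamma/3$, so the cosines total at least $3\gamma/\pi-2\gamma/3>0$.
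\end{pf}

\section{General metrics and general $\alpha\geq1$}\label{secGen}
We now let $\alpha\geq1$ and allow the nodes to lie in any metric space. The definitions and Lemma \ref{lemQ} carry over unchanged, but the quadratic identities are no longer available. In their place we contract the Voronoi regions of the transmitters, as in Mehlhorn's Steiner tree algorithm \cite{meh}, while keeping track of the number of hops in each region.

Let $T$ be a relay tree. Regard each edge $e$ as a segment of length $|e|$, and let $d_T$ denote distance along $T$. Assign each vertex to its nearest transmitter under $d_T$, breaking ties by a fixed order of $X$. If $v$ is assigned to $u$, so is every vertex on the path from $u$ to $v$. The vertices assigned to $u$ thus form a subtree, the \textit{cell} of $u$. Contracting each cell to its transmitter gives a spanning tree $T'$ of $X$.

For each $u\in X$ choose a neighbour $f(u)$ in $T'$. The path in $T$ from $u$ to $f(u)$ first passes through some number $j_u\geq0$ of relays in the cell of $u$, and then crosses one edge into the cell of $f(u)$. By the definition of the cells, the midpoint of the path lies on that closed edge. Let $\pi_u$ be the half of the path from $u$ to the midpoint, and let $\rho_u=\frac12d_T(u,f(u))$ be its length. Let $\tau_u>0$ be its number of edges, with the last edge counted fractionally. Then $\tau_u\leq j_u+1$, and $\sum_uj_u$ is at most the number of relays.

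If $\pi_u$ covers a fraction $\beta_e$ of each edge $e$, Jensen's inequality gives $\rho_u^\alpha\leq\tau_u^{\alpha-1}\sum_e\beta_e|e|^\alpha$. An edge inside a cell is used only by the half-path of that cell. An edge between two cells is used only by their two half-paths, on opposite sides of a common midpoint. Consequently
\begin{equation}\label{eqEnergy}
\sum_{u\in X}\rho_u^\alpha\tau_u^{1-\alpha}\leq W(T).
\end{equation}

Fix $k\geq1$, and put $C=\max\{1,2^{-\alpha}c_k\}$ and $\phi(t)=\max\{0,t^\alpha-Ct\}$ for $t\geq0$. The function $\phi$ is convex and non-decreasing, and it vanishes on $[0,1]$.

\begin{lem}\label{lemFull}
Suppose that the leaves of $T$ are exactly its transmitters, that $T$ has $j\geq1$ relays, and that no edge is longer than $1$. Then
$$P(T')\leq2^\alpha\left(C\,W(T)+2\phi\Big(\frac{j+1}2\Big)\right).$$
\end{lem}
\begin{pf}
Choose $f(u)$ to be a neighbour of $u$ in $T'$ that is farthest under $d_T$. Then $P(T')\leq2^\alpha\sum_u\rho_u^\alpha$. Let $xy$ be an edge of $T'$ with $d_T(x,y)$ largest. We may take $f(x)=y$ and $f(y)=x$, so that $\rho_x=\rho_y=\max_u\rho_u$. As no edge is longer than $1$,
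\begin{equation}\label{eqSpeed}
\rho_u\leq\tau_u\quad\text{for all }u.
\end{equation}

We now alter the numbers $\tau_u$, keeping the $\rho_u$ fixed. Suppose that $\rho_u\leq\rho_v$ and $\tau_u\geq\tau_v$, and replace both $\tau_u$ and $\tau_v$ by their mean $\bar\tau$. This preserves (\ref{eqSpeed}), since $\rho_u\leq\rho_v\leq\tau_v\leq\bar\tau$. It also preserves (\ref{eqEnergy}): the function $t^{1-\alpha}$ is convex and non-increasing, so
$$\rho_u^\alpha(\bar\tau^{1-\alpha}-\tau_u^{1-\alpha})\leq\rho_v^\alpha(\tau_v^{1-\alpha}-\bar\tau^{1-\alpha}).$$

First average $\tau_x$ and $\tau_y$. Their sum is $j_x+j_y+1$, the number of edges between the leaves $x$ and $y$, which is at least $2$. We therefore obtain $\tau_x=\tau_y\geq1$ and
\begin{equation}\label{eqBudget}
\sum_u\max\{0,\tau_u-1\}\leq j-1.
\end{equation}
By (\ref{eqBudget}), at most one $u$ has $\tau_u>(j+1)/2$, and it cannot be $x$ or $y$. If such a $u$ exists, average $\tau_u$ with $\tau_x$. Both numbers are at least $1$, so (\ref{eqBudget}) is preserved, and it shows that their mean is at most $(j+1)/2$.

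Now every $\tau_u$ is at most $(j+1)/2$. If $j>1$, bounding $\phi$ by its chord on $[1,(j+1)/2]$ and using (\ref{eqBudget}) gives $\sum_u\phi(\tau_u)\leq2\phi((j+1)/2)$. If $j=1$, both sides of this inequality vanish. Finally, by (\ref{eqSpeed}),
$$\rho_u^\alpha-C\rho_u^\alpha\tau_u^{1-\alpha}=(\rho_u/\tau_u)^\alpha(\tau_u^\alpha-C\tau_u)\leq\phi(\tau_u).$$
Sum over $u$ and apply (\ref{eqEnergy}).
\end{pf}

\begin{thm}\label{thmMetric}
Let $\alpha\geq1$ and $k\geq1$. In every metric space,
$$\Psym_0(X)\leq\max\{2^\alpha,c_k\}\,\Pstr_k(X).$$
Over all metric spaces, both $\Psym_0(X)/\Psym_k(X)$ and $\Pstr_0(X)/\Pstr_k(X)$ have supremum $\max\{2^\alpha,c_k\}$.
\end{thm}
\begin{pf}
Let $T$ be a $k$-relay tree. Repeatedly delete relays that are leaves, which does not increase $Q$, and scale so that the longest edge has length $1$. Split $T$ at its transmitters into edge-disjoint subtrees whose leaves are exactly their transmitters. A subtree without relays is a single edge $e$; we keep it, at power $2|e|^\alpha\leq2^\alpha C|e|^\alpha$. To each other subtree, with $j_i$ relays say, we apply Lemma \ref{lemFull}. The resulting trees together connect $X$, so
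$$\Psym_0(X)\leq2^\alpha\Big(C\,W(T)+2\sum_i\phi\Big(\frac{j_i+1}2\Big)\Big).$$
The function $j\mapsto\phi((j+1)/2)$ is convex, non-decreasing and zero at $0$. It is therefore superadditive, and the sum is at most $\phi((k+1)/2)$. Moreover
$$2\Big(\frac{k+1}2\Big)^\alpha=(k+2)2^{-\alpha}c_k\leq(k+2)C,$$
which gives $2\phi((k+1)/2)\leq C$. Hence $\Psym_0(X)\leq2^\alpha C(W(T)+1)=2^\alpha C\,Q(T)$, and Lemma \ref{lemQ} gives the inequality.

For sharpness, two points on a line give a ratio of at least $c_k$. Next let $X$ be the standard basis of $\mathbb{R}^n$ with the $\ell_1$ norm. Without relays every transmitter needs range $2$, whereas a relay at the origin gives total power $n+1$. Both ratios are thus at least $2^\alpha n/(n+1)$, which tends to $2^\alpha$.
\end{pf}

Since $c_1<2^\alpha$, the case $k=1$ of Theorem \ref{thmMain} depends on Euclidean geometry. On the other hand, Theorem \ref{thmMetric} shows that $c_k$ is the exact constant in every non-zero normed space as soon as
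$$\Big(\frac{k+1}2\Big)^{\alpha-1}\geq\frac{k+2}{k+1}.$$
This holds for all $k\geq2$ when $\alpha\geq1.71$, and for all but finitely many $k$ when $\alpha>1$ is fixed. Some restriction is needed even in Euclidean space. The standard basis of $\mathbb{R}^n$ with one relay at the origin gives the ratio $2^{\alpha/2}n/(n+1)$, which exceeds $c_1$ for large $n$ if $\alpha<2\log_2(3/2)\approx1.17$.

Inequality (\ref{eqEnergy}) has one further consequence. Burt, Ras and Costa \cite{bur} give the upper bound $3\cdot2^{\alpha-1}$ for the performance, measured by $W$, of their heuristic that subdivides the edges of a planar minimum spanning tree. A best subdivision satisfies a smaller bound.

\begin{props}
Let $\alpha\geq1$ and let $T$ be a $k$-relay tree in a normed space. The edges of $T_X$ can be subdivided by at most $k$ points in total so that the resulting tree $T''$ has $W(T'')\leq2^\alpha W(T)$.
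\end{props}
\begin{pf}
Root $T'$, and for each $u$ other than the root let $f(u)$ be its parent. Subdivide the edge $uf(u)$ by $j_u$ equally spaced points. Its contribution to $W$ is then at most $(2\rho_u)^\alpha(j_u+1)^{1-\alpha}\leq2^\alpha\rho_u^\alpha\tau_u^{1-\alpha}$. By (\ref{eqEnergy}) the total is at most $2^\alpha W(T)$. For each $i$, subdivide the $i$-th shortest edge of $T_X$ in the same way as the $i$-th shortest edge of $T'$. This costs no more.
\end{pf}

\section{Conclusion}
For $\alpha\geq2$ the largest factor by which $k$ relays can reduce the power of a Euclidean network is $2(k+1)^\alpha/(k+2)$, and only a pair of transmitters attains it. When $k\geq2$ a minimum spanning tree stays within this factor, so $(k+2)W(T_X)/(k+1)^\alpha$ is an easily computed and sharp lower bound for the geometric range assignment problem. Over all metric spaces the answer is the larger of the same factor and $2^\alpha$, for every $\alpha\geq1$.

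We have not determined the Euclidean constant when $\alpha<2$ and $c_k<2^\alpha$, where our results place it between these two numbers. The exact performance of the minimum spanning tree against a single relay also remains open outside the planar quadratic case.

\end{document}
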